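# Identifiability Analysis of LTI Systems from Optimal LQR Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online linear quadratic regulator (LQR) control with unknown dynamics, each agent solves a semi-definite program (SDP) built from its own model, and the analysis uses the fact that nearby models give nearby programs. We ask the converse: if two agents agree on the optimal value for every pair of cost matrices, must they agree on the dynamics? We answer this question for all controllable systems with $d$ states, $k$ independent inputs, an invertible state matrix and a known noise covariance. Apart from signs, the only ambiguity is a reflection of poles across the unit circle, subject to an explicit linear condition on the noise covariance. In particular, every open-loop stable system in this class is determined up to signs. In general, the largest number of indistinguishable systems, counted up to signs, is exactly $\binom{s}{\lfloor s/2\rfloor}$, where $s=\lfloor d/k\rfloor$. Almost surely, the optimal values of $d(d+k)+1$ random costs already exclude every other model. We also prove that the whole feasible set of the SDP determines the dynamics up to a single sign, with a Lipschitz estimate.

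## I. Introduction

The steady-state LQR problem for a linear time-invariant (LTI) system can be written as an SDP over the joint covariance of the state and the control. The dynamics $(A,B)$ enter only through the feasible set, and the cost matrices $(Q,R)$ enter only through a linear objective. Cohen et al. [2] use this separation to handle time-varying costs by online gradient descent. Chang and Shahrampour [1] extend the method to a network with unknown dynamics, where every agent has its own estimate and therefore its own feasible set. Their projection lemma [1, Lemma 8] states that estimates at distance $\epsilon$ produce feasible sets at distance $O(\epsilon)$.

This leaves open how much of the model the SDP retains. Two agents could conceivably share a feasible set without sharing a model. Moreover, the objective involves only the two diagonal blocks of the covariance, so even different feasible sets could give the same optimal value for every cost. Such agents would agree on the best steady-state cost in hindsight for every cost sequence, while disagreeing about the system.

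In this work, we determine when this happens. For a controllable system with invertible $A$, we list all models that have the same optimal cost for every $(Q,R)$ (Theorem 2). The list can contain models with different poles. It forms an antichain in a Boolean lattice, and Sperner's bound on its size is attained in every dimension (Theorem 3). A number of random costs exceeding the number of parameters by one suffices to rule out all other models (Corollary 4). Finally, we prove a converse to the projection lemma (Theorem 5). The proofs are in the Appendix (Section VI).

### A. Related Literature

**(1) Covariance Formulations of LQR:** The state covariances that a given system can attain are characterized in [3], [4], and the SDP used here appears in [5], [2]. The closest result to ours is the projection lemma of [1], which passes from the model to the feasible set. We go in the opposite direction, and our main theorem uses only optimal values.

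**(2) Inverse Optimal Control:** Starting with Kalman [6], this literature infers the cost from optimal behavior; see [7] for average-cost LQR. Geadah et al. [8] and Yu and Ni [9] also treat the dynamics as unknown. These works observe gains or closed-loop trajectories. In our problem neither is available, and each cost yields one scalar.

**(3) Value Equivalence:** Grimm et al. [10] call two models of a Markov decision process equivalent if their Bellman updates agree on given policies and functions. Our notion is similar in spirit, but it compares only optimal average costs, and the two models may attain them with different policies.

**(4) Phase Retrieval and Other Tools:** Reflection of roots is the classical ambiguity of one-dimensional phase retrieval [11]. Modifying a quadratic cost by the increment of a storage function goes back to Willems [12], and our storage function is a Bezoutian of Schur–Cohn type. We apply Sperner's theorem [13] as Erdős did in the Littlewood–Offord problem [14]. The dimension count in Corollary 4 follows Sontag [15].

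To our knowledge, the systems that share an optimal LQR cost function have not been classified or counted before.

## II. Preliminaries and Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $M\bullet N$ | $\mathrm{Tr}(M^\top N)$ |
| $M^*$, $\Vert M\Vert_F$ | Conjugate transpose, Frobenius norm |
| $\langle f\rangle$ | Mean of $f(z)$ over the unit circle |
| $\mathbb R(z)$ | Field of real rational functions |
| $p_i$ | Coefficient of $z^i$ in a polynomial $p$ |
| all-pass | A scalar $\varphi\in\mathbb R(z)$ with $\varphi(z)\varphi(1/z)=1$ |

All-pass functions need not be stable or proper. Identities on the unit circle are understood away from poles. Primed symbols refer to a second model $(A',B')$ of the same dimensions.

### B. SDP Formulation of LQR Control

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^k$ and independent noises $w_t\sim\mathcal N(0,W)$. As in the algorithm of [1], the matrix $W\succ0$ is known and common to all models. Let $n=d+k$, $C=[A\ B]$ and $G(z)=(zI-A)^{-1}B$. The feasible set is

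$$\mathcal S(A,B)=\left\{\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xu}\\ \Sigma_{ux}&\Sigma_{uu}\end{pmatrix}\succeq0:\ \Sigma_{xx}=C\Sigma C^\top+W\right\},\tag{1}$$

and $\mathcal S_\nu(A,B)$ denotes its subset with $\mathrm{Tr}(\Sigma)\le\nu$. For $Q,R\succ0$, the optimal cost is

$$J_{A,B}(Q,R)=\min_{\Sigma\in\mathcal S(A,B)}\ Q\bullet\Sigma_{xx}+R\bullet\Sigma_{uu},\tag{2}$$

with value $+\infty$ if the set is empty.

If $(A,B)$ is stabilizable, the Riccati equation

$$P=Q+A^\top(P^{-1}+BR^{-1}B^\top)^{-1}A\tag{3}$$

has a unique solution $P\succ0$. With $K=-(R+B^\top PB)^{-1}B^\top PA$, the matrix

$$F=A+BK=(I+BR^{-1}B^\top P)^{-1}A$$

has spectral radius below one [16]. For all complex $x,u$ and $y=Ax+Bu$, completing the square gives

$$x^*Qx+u^*Ru+y^*Py-x^*Px=(u-Kx)^*(R+B^\top PB)(u-Kx).\tag{4}$$

We record the standard consequences.

**Lemma 1.** *The set $\mathcal S(A,B)$ is nonempty if and only if $(A,B)$ is stabilizable. In that case $J_{A,B}=W\bullet P$ is real analytic in $(Q,R)$. Its gradient $X=\nabla_QJ_{A,B}$ is the block $\Sigma_{xx}$ of the minimizer, and $X=FXF^\top+W$.*

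*Proof.* If $v\ne0$, $v^*A=\lambda v^*$ and $v^*B=0$, then (1) gives $(1-|\lambda|^2)v^*\Sigma_{xx}v=v^*Wv>0$. Hence feasibility implies stabilizability.

Conversely, by (4), the objective is at least $W\bullet P$ on $\mathcal S(A,B)$, with equality exactly at the steady-state covariance of $u=Kx$. The implicit function theorem applies to (3) because $F$ is stable, which gives analyticity. Finally, a differentiable minimum of linear functions has the minimizing linear function as its derivative. ∎

### C. Cost Equivalence

**Definition 1.** Two models are *cost-equivalent* if $J_{A,B}(Q,R)=J_{A',B'}(Q,R)$ for all $Q,R\succ0$.

Replacing $C$ by $-C$ leaves (1) unchanged, and replacing $B$ by $-B$ only changes the sign of $\Sigma_{xu}$. The four models $(\pm A,\pm B)$ are therefore cost-equivalent. We call them a *sign class*. Our goal is to find all sign classes that are cost-equivalent to a given system.

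**Assumption 1.** The pair $(A,B)$ is controllable, and $B$ has rank $k$.

**Assumption 2.** The matrix $A$ is invertible.

Assumption 2 holds, for example, when $A$ is a matrix exponential obtained by sampling. Nothing is assumed about the competing model $(A',B')$.

Under Assumption 1, $G$ has rank $k$ over $\mathbb R(z)$, and its $d$ rows are linearly independent over $\mathbb R$. Since $G$ is strictly proper, the $n$ rows of $\begin{pmatrix}G\\ I\end{pmatrix}$ are also linearly independent over $\mathbb R$.

### D. Challenges of Identification from Optimal Costs

The value (2) reveals one linear functional of the Riccati solution. Its derivatives give $\Sigma_{xx}$ and $\Sigma_{uu}$, but they give neither the cross-covariance $\Sigma_{xu}$ nor any correlation across time. These are the quantities on which least-squares identification relies. Counting parameters does not settle the question either, as Example 1 in Section IV shows.

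## III. Algorithm and Theoretical Results

### A. Algorithm

We first construct the candidate models. Let $h$ be the monic greatest common divisor of the minors of order $d-k+1$ of $zI-A$, and let $\ell=\deg h$. For $k=1$, this is the characteristic polynomial. In general, the roots of $h$ are the eigenvalues of $A$ with geometric multiplicity $k$. Lemma 8 shows that $\ell\le d/k$ and that there are unique matrices $T_0,\dots,T_{\ell-1}\in\mathbb R^{k\times d}$ with

$$T_iG(z)=\frac{z^i}{h(z)}I_k.\tag{5}$$

A *reflection* of $h$ is a real polynomial $p$ of degree $\ell$ such that $|p|=|h|$ on the unit circle. Up to sign, it is obtained by replacing some factors $z-\lambda$ of $h$ by $1-\bar\lambda z$. To each reflection we associate the model

$$A_p=A+B\sum_{i<\ell}\Big(h_i-\frac{p_i}{p_\ell}\Big)T_i,\qquad B_p=\frac{B}{p_\ell}.\tag{6}$$

The polynomial $p(z)p(\omega)-h(z)h(\omega)$ vanishes when $z\omega=1$. We can therefore define a symmetric $\ell\times\ell$ matrix $V_p$ and a symmetric $k\times k$ matrix $\Delta_p$ by

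$$p(z)p(\omega)-h(z)h(\omega)=(1-z\omega)\sum_{i,j<\ell}[V_p]_{ij}z^i\omega^j,\tag{7}$$

$$\Delta_p=\sum_{i,j<\ell}[V_p]_{ij}\,T_iWT_j^\top.\tag{8}$$

Indices start at zero, and empty sums vanish.

> **Algorithm 1: Enumeration of Cost-Equivalent Models**
>
> 1. **Require:** $(A,B)$ satisfying Assumptions 1 and 2, and $W\succ0$.
> 2. Compute $h$ and solve the linear equations (5).
> 3. For each reflection $p$ of $h$, compute $\Delta_p$ from (7) and (8).
> 4. Whenever $\Delta_p=0$, output the sign class $(\pm A_p,\pm B_p)$.

The choice $p=h$ always returns the sign class of $(A,B)$.

### B. Theoretical Results: Classification and Stability

**Theorem 2.** *Under Assumptions 1 and 2, a model $(A',B')$ is cost-equivalent to $(A,B)$ if and only if $(A',B')=(\pm A_p,\pm B_p)$ for some reflection $p$ of $h$ with $\Delta_p=0$.*

**Theorem 3.** *Let $s=\lfloor d/k\rfloor$. Under Assumptions 1 and 2, at most*

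$$\binom{\ell}{\lfloor \ell/2\rfloor}\le\binom{s}{\lfloor s/2\rfloor}$$

*sign classes are cost-equivalent to $(A,B)$. For every $d\ge k\ge1$ and every $W\succ0$, some system satisfying both assumptions has exactly $\binom{s}{\lfloor s/2\rfloor}$ such classes.*

*Under the same assumptions, there is only one class in each of the following cases:*

1. *No eigenvalue of $A$ has geometric multiplicity $k$.*
2. *All eigenvalues of $A$ have modulus at most one, or all have modulus at least one.*
3. *$W$ lies outside a union of at most $2^\ell-1$ hyperplanes determined by $(A,B)$.*

Finitely many optimal values carry the same information as the whole function.

**Corollary 4.** *Let Assumptions 1 and 2 hold. Draw $dn+1$ positive definite pairs $(Q_t,R_t)$ independently from a distribution with a density. With probability one, the models that satisfy $J_{A',B'}(Q_t,R_t)=J_{A,B}(Q_t,R_t)$ for all $t$ are exactly the outputs of Algorithm 1.*

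The full feasible set also records $\Sigma_{xu}$, and this removes the reflections. Here $A$ may be singular.

**Theorem 5.** *Let Assumption 1 hold, and suppose that $\mathrm{Tr}(\Sigma_0)<\nu$ for some $\Sigma_0\in\mathcal S(A,B)$. For every $\vartheta>0$, there is $c=c(A,B,W,\nu,\vartheta)>0$ such that all models with $\|C'\|_F\le\vartheta$ satisfy*

$$\sup_{\Sigma\in\mathcal S_\nu(A,B)}\ \inf_{\Sigma'\in\mathcal S_\nu(A',B')}\|\Sigma-\Sigma'\|_F\ \ge\ c\,\min\{\|C'-C\|_F,\ \|C'+C\|_F\}.$$

Thus the order $\epsilon$ in the projection lemma of [1] cannot be improved at any such system, in any direction of perturbation.

**Remark 1.** The proof of Theorem 2 gives a linear bijection between the feasible sets of cost-equivalent models that preserves $\Sigma_{xx}$ and $\Sigma_{uu}$. It therefore preserves the trace bound. For every $\nu$ and every sequence $(Q_t,R_t)$, the two models have the same achievable steady-state cost sequences. Yet Theorem 3 gives single-input families of order $2^d/\sqrt d$ such models with pairwise different spectra.

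**Remark 2.** Theorem 2 also applies to the trace-bounded SDP of [1]. Suppose that the bound is slack for $(A,B)$ at some $Q_0,R_0\succ0$, and that the two bounded programs have equal values near $(Q_0,R_0)$. There, the diagonal blocks of both minimizers equal the gradient of $J_{A,B}$, so the bound is slack for $(A',B')$ as well. By convexity it can be dropped. Then $J_{A',B'}=J_{A,B}$ on an open set, and hence everywhere by analyticity.

### C. Key Technical Challenges in the Proof

The main difficulty is to extract frequency information from a time average. The gradient $X$ of the optimal cost gives $(\det F)^2=\det(X-W)/\det X$. Jensen's formula turns this quantity into a mean over the unit circle involving $G$. By varying the costs, we recover the distribution of a matrix-valued curve at a uniformly random frequency. This curve is a simple arc, so its distribution determines its parametrization up to reversal (Lemma 6).

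Unique factorization then determines $G$ up to a scalar all-pass factor and a reversal of time (Lemma 7). Positivity of $W$ rules out the reversal, unless $A$ is a multiple of the identity, where it gives nothing new. The admissible all-pass factors are the ratios $h/p$, and each shifts the optimal cost by exactly $R\bullet\Delta_p$ (Lemmas 9 and 10). Moving a pole out of the unit disc strictly increases $\mathrm{Tr}(\Delta_p)$, which produces the antichain.

## IV. Numerical Examples

Both examples are exact and can be checked by hand.

**Example 1 (Different Poles, Equal Costs).** Let $W=\begin{pmatrix}7&5\\5&7\end{pmatrix}$ and

$$A=\begin{pmatrix}0&1\\-\frac32&\frac72\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad A'=\begin{pmatrix}0&1\\-\frac23&\frac73\end{pmatrix},\quad B'=\begin{pmatrix}0\\ \frac23\end{pmatrix}.$$

The spectra are $\{3,\frac12\}$ and $\{2,\frac13\}$. Given $(x,u)$, let $u'$ be the unique input with $A'x+B'u'=Ax+Bu=:y$. Then

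$$u'^2-u^2=x^\top Vx-y^\top Vy,\qquad V=\tfrac14\begin{pmatrix}-5&7\\7&-5\end{pmatrix}.$$

In steady state, the right side has mean $V\bullet W=0$. The two systems are therefore cost-equivalent. For instance, with $R=1$ and $Q\to0$, both optimal costs tend to $30$.

**Example 2 (Assumption 2 Cannot Be Dropped).** Let $W=I$ and

$$A=\begin{pmatrix}\frac12&\frac12\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad A'=\begin{pmatrix}-\frac14&\frac34\\0&0\end{pmatrix},\quad B'=\begin{pmatrix}\frac12\\1\end{pmatrix}.$$

Both systems are controllable and stable. In either one, let $Y$ be the covariance of the noiseless next state $y$, so that $\Sigma_{xx}=Y+I$ and $\Sigma_{uu}=Y_{22}$.

The first system has $y_1=(x_1+x_2)/2$, and the second has $y_1-y_2/2=(3x_2-x_1)/4$. Call this scalar $\xi$. Computing its variance in both ways gives the same constraint for the two systems:

$$3Y_{11}-2Y_{12}-Y_{22}=2.$$

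Conversely, both systems realize every $Y\succeq0$ that satisfies this constraint. It suffices to draw $x\sim\mathcal N(0,Y+I)$, and then draw $u=y_2$ from its conditional law given $\xi$ under $y\sim\mathcal N(0,Y)$. Hence the systems are cost-equivalent, although $B'$ is not even parallel to $B$.

## V. Conclusion

We studied how much of an LTI system is determined by the SDP that underlies distributed online LQR. For controllable systems with independent inputs, the feasible set determines the model up to one sign, with a Lipschitz estimate. When the state matrix is also invertible, the optimal values determine the model up to signs and balanced pole reflections, and the largest number of sign classes is a central binomial coefficient. Open problems include the classification for singular state matrices, where Example 2 shows a different mechanism, the case of unknown $W$, and an explicit constant in Theorem 5.

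## VI. Appendix

The appendix has four parts.

1. Section VI-A recovers $G$ from the optimal costs, up to phase.
2. Section VI-B identifies the admissible phases and their effect on the cost.
3. Section VI-C proves Theorems 2 and 3 and Corollary 4.
4. Section VI-D proves Theorem 5.

### A. From Optimal Costs to the Transfer Function

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $(A',B')$ be cost-equivalent to $(A,B)$. After possibly replacing $C'$ by $-C'$, we have*

$$|q^\top G'(z)r|=|q^\top G(z)r|\qquad\text{for all }q\in\mathbb R^d,\ r\in\mathbb R^k,\ |z|=1.$$

*Proof.* **(I) A determinant identity.** By Lemma 1, $(A',B')$ is stabilizable and $X'=X$ for every $(Q,R)$. Since $X-W=FXF^\top$ and $X\succ0$,

$$\frac{\det(X-W)}{\det X}=(\det F)^2=\frac{(\det A)^2}{\det(I+R^{-1}B^\top PB)^2}.\tag{9}$$

The same identity holds for the primed model, so $A'$ is invertible.

For $|z|=1$, put $x=G(z)u$ in (4). Then $y=zx$, and we obtain the classical return-difference identity

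$$R+G^*QG=(I-KG)^*(R+B^\top PB)(I-KG).$$

Here $\det(I-KG)=\det(zI-F)/\det(zI-A)$. Since $F$ is stable, Jensen's formula gives $\langle\log|\det(zI-F)|\rangle=0$. Define

$$\mu(Q,N)=\langle\log\det(I+NG^*QG)\rangle,\qquad Q,N\succeq0.$$

Combining these facts with (9), we get

$$\tfrac12\log\frac{\det X}{\det(X-W)}=\mu(Q,R^{-1})+2\langle\log|\det(zI-A)|\rangle-\log|\det A|.$$

Hence $\mu-\mu'$ is constant on positive definite pairs.

The integrand of $\mu$ lies between $0$ and $k\log(1+\|N\|_F\|Q\|_F\|G\|_F^2)$. This bound is integrable even if $G$ has poles on the circle. By dominated convergence, $\mu$ and $\mu'$ are continuous on positive semi-definite pairs. Both vanish at $Q=0$, so $\mu=\mu'$.

**(II) Equality of distributions.** Fix $r\ne0$ and let $\Gamma_r(z)=\mathrm{Re}\big(G(z)rr^\top G(z)^*\big)\succeq0$. Taking $N=t\,rr^\top$ gives

$$\langle\log(1+t\,Q\bullet\Gamma_r)\rangle=\langle\log(1+t\,Q\bullet\Gamma'_r)\rangle\qquad(t>0,\ Q\succeq0).$$

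Differentiating in $t$ shows that $\langle(1+t\,Q\bullet\Gamma_r)^{-1}\rangle$ is also the same for both models. Regard $z$ as uniformly distributed on the circle. By uniqueness of the Stieltjes transform, $Q\bullet\Gamma_r$ and $Q\bullet\Gamma_r'$ have the same law.

In particular, $\langle e^{-Q\bullet\Gamma_r}\rangle=\langle e^{-Q\bullet\Gamma'_r}\rangle$ for all $Q\succ0$. By uniqueness of the Laplace transform, the random matrices $\Gamma_r$ and $\Gamma'_r$ have the same law. As $Br\ne0$, this also gives $B'r\ne0$.

**(III) Recovery of the frequency.** Since $\Gamma_r(\bar z)=\Gamma_r(z)$, we may take $z=e^{\mathrm i\theta}$ with $\theta$ uniform on $[0,\pi]$. Let $m\ge1$ be the dimension of the span of the vectors $A^jBr$. The controller canonical form on this subspace gives

$$G(z)r=\frac{L\,(1,z,\dots,z^{m-1})^\top}{a(z)},$$

where $L$ is real of rank $m$, and $a$ is real and monic of degree $m$. Invertibility of $A$ gives $a(0)\ne0$. With $\Theta=[\cos((i-j)\theta)]_{i,j<m}$, consider the curve

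$$\gamma(\theta)=\frac{\Gamma_r}{1+\mathrm{Tr}(\Gamma_r)}=\frac{L\Theta L^\top}{|a(e^{\mathrm i\theta})|^2+\mathrm{Tr}(L\Theta L^\top)}.$$

The last denominator is positive, so this formula defines a continuous curve on all of $[0,\pi]$.

The curve is injective. If $m\ge2$, then $\gamma(\theta)$ determines $\Theta$ up to a positive factor, and hence determines $\cos\theta$. If $m=1$, then $a=z-\lambda$ with $\lambda\neq0$, and $\gamma(\theta)$ determines $1+\lambda^2-2\lambda\cos\theta$.

The same reasoning applies to the curve $\gamma'$ of the primed model. By (II), the two curves carry the uniform law to the same measure. They therefore have the same image, namely its support. Thus $\gamma^{-1}\circ\gamma'$ is a homeomorphism of $[0,\pi]$ that preserves Lebesgue measure, so it is $\theta\mapsto\theta$ or $\theta\mapsto\pi-\theta$.

For each $r$, we conclude that $\Gamma'_r(z)\equiv\Gamma_r(z)$ or $\Gamma'_r(z)\equiv\Gamma_r(-z)$. Each alternative defines an algebraic subset of $\mathbb R^k$. The two subsets cover $\mathbb R^k$, so one of them equals $\mathbb R^k$. Replacing $C'$ by $-C'$ replaces $G'(z)$ by $G'(-z)$, so we may assume the first alternative. The claim follows from $q^\top\Gamma_rq=|q^\top Gr|^2$. ∎

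**Lemma 7.** *Let Assumption 1 hold. Suppose that $H\in\mathbb R(z)^{d\times k}$ satisfies $|q^\top Hr|=|q^\top Gr|$ on the unit circle for all real $q,r$. Then $H(z)=\varphi(z)G(z)$ or $H(z)=\varphi(z)G(1/z)$, with $\varphi$ all-pass.*

*Proof.* The hypothesis gives the following identity in the polynomial ring $\mathbb R(z)[q,r]$:

$$\big(q^\top H(z)r\big)\big(q^\top H(1/z)r\big)=\big(q^\top G(z)r\big)\big(q^\top G(1/z)r\big).\tag{10}$$

A nonzero bilinear form is reducible only if it is a linear form in $q$ times a linear form in $r$, that is, only if it has rank one. For $k\ge2$, both factors on the right of (10) are therefore irreducible. For $k=1$, we cancel $r^2$ and are left with linear forms in $q$, which are irreducible.

By unique factorization, $H(z)$ is a multiple of $G(z)$ or of $G(1/z)$ by some $\varphi\in\mathbb R(z)$. Substituting in (10) gives $\varphi(z)\varphi(1/z)=1$. ∎

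### B. Pole Reflections and Their Cost

Assumptions 1 and 2 hold throughout this subsection.

**Lemma 8.** *We have $k\ell\le d$. A scalar $\psi\in\mathbb R(z)$ satisfies $MG=\psi I_k$ for some constant matrix $M$ if and only if $\psi=f/h$ for a polynomial $f$ of degree less than $\ell$. In particular, the matrices in (5) exist and are unique. Their $k\ell$ rows are linearly independent.*

*Proof.* Write $G=ND^{-1}$ with right coprime polynomial matrices $N,D$. The realization $(A,B,I)$ is minimal, so $D(z)$ and $zI-A$ have the same nonconstant invariant factors [17, Ch. 6]. The Smith form of $zI-A$ thus consists of $I_{d-k}$ followed by the Smith form of $D$. It follows that $h$ is the greatest common divisor of the entries of $D$. Hence $h^k$ divides $\det D$, which has degree $d$.

Let $\mathcal X$ be the real vector space of strictly proper rows $g$ such that $gD$ is polynomial. The map $g\mapsto gD$ identifies $\mathcal X$ with $\mathbb R[z]^{1\times k}/\mathbb R[z]^{1\times k}D$, whose dimension is $\deg\det D=d$. The $d$ independent rows of $G$ lie in $\mathcal X$, so they form a basis.

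Consequently, $\psi I_k$ has the form $MG$ exactly when $\psi$ is strictly proper and $\psi D$ is polynomial. This is the stated condition. Uniqueness follows from independence of the rows of $G$. The last claim follows from independence of the rows of the matrices $z^iI_k/h$, $i<\ell$. ∎

**Lemma 9.** *For every reflection $p$, the model $(A_p,B_p)$ has transfer function $(h/p)G$, and*

$$J_{A_p,B_p}(Q,R)=J_{A,B}(Q,R)+R\bullet\Delta_p.$$

*Proof.* Define linear functions of $(x,u)$ by

$$v_i=T_ix\quad(i<\ell),\qquad v_\ell=u-\sum_{i<\ell}h_iT_ix,\qquad u'=\sum_{i\le\ell}p_iv_i.$$

Then $u=\sum_{i\le\ell}h_iv_i$. The map $(x,u)\mapsto(x,u')$ is invertible, and (6) gives

$$A_px+B_pu'=Ax+Bu=:y.$$

This change of variables therefore maps $\mathcal S(A,B)$ bijectively onto $\mathcal S(A_p,B_p)$ and preserves $\Sigma_{xx}$.

When $x=G(z)u$, we have $v_i=z^iu/h$ for $i\le\ell$, $y=zx$ and $u'=(p/h)u$. This proves the formula for the transfer function. It also proves $T_iy=v_{i+1}$ for $i<\ell$ on such pairs. The same relation holds for all $(x,u)$, since the rows of $\begin{pmatrix}G\\ I\end{pmatrix}$ are independent.

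Comparing coefficients in (7), we obtain

$$u'u'^\top-uu^\top=\sum_{i,j<\ell}[V_p]_{ij}\big(v_iv_j^\top-v_{i+1}v_{j+1}^\top\big)=\sum_{i,j<\ell}[V_p]_{ij}\,T_i\big(xx^\top-yy^\top\big)T_j^\top.$$

If $(x,u)$ has second moment $\Sigma\in\mathcal S(A,B)$, then $xx^\top-yy^\top$ has mean $W$. The bijection thus adds the constant matrix $\Delta_p$ to $\Sigma_{uu}$. Minimizing over $\Sigma$ completes the proof. ∎

**Lemma 10.** *If $G'=\varphi G$ with $\varphi$ all-pass, then $(A',B')=(A_p,B_p)$ for some reflection $p$.*

*Proof.* From $(zI-A')\varphi G=B'$ and $zG=AG+B$, we get

$$(A-A')G+B=B'/\varphi.$$

The left side tends to $B\ne0$ as $z\to\infty$. Hence $1/\varphi$ has a finite nonzero limit $b$, and $B=bB'$. Multiplying by a left inverse $B^+$ of $B$ gives

$$B^+(A-A')G=\Big(\frac1{b\varphi}-1\Big)I_k.$$

By Lemma 8, $1/\varphi=p/h$ for a real polynomial $p$ of degree $\ell$. Since $\varphi$ is all-pass, $p$ is a reflection.

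By Lemma 9, the models $(A',B')$ and $(A_p,B_p)$ have the same transfer function $G'$. Therefore $B'=\lim_{z\to\infty}zG'=B_p$ and $(A'-A_p)G'=0$. The rows of $G'=\varphi G$ are independent, so $A'=A_p$. ∎

### C. Classification and Counting

***Proof of Theorem 2:*** Sufficiency follows from Lemma 9 and the sign symmetries.

For necessity, let $(A',B')$ be cost-equivalent to $(A,B)$. By Lemmas 6 and 7, after possibly replacing $C'$ by $-C'$, either $G'(z)=\varphi(z)G(z)$ or $G'(z)=\varphi(z)G(1/z)$, with $\varphi$ all-pass. In the first case, Lemma 10 gives $(A',B')=(A_p,B_p)$, and Lemma 9 gives $\Delta_p=0$.

Consider the second case. The time-reversed model $(A^{-1},-A^{-1}B)$ satisfies both assumptions and has transfer function $z^{-1}G(1/z)$. Since $z\varphi(z)$ is all-pass, Lemma 10 applies to this model. By (6), there are a matrix $M$ and a scalar $b\ne0$ with

$$A'=A^{-1}+A^{-1}BM,\qquad B'=b\,A^{-1}B.\tag{11}$$

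**(I) The case $k<d$.** Choose $q\ne0$ with $q^\top B=0$. Then $q^\top C=[q^\top A\ \ 0]$, and (11) gives $q^\top AC'=[q^\top\ \ 0]$. Fix any cost, and let $X$ be the common optimal state covariance. The constraints (1) for the two models imply

$$q^\top Xq=q^\top AXA^\top q+q^\top Wq,$$

$$q^\top AXA^\top q=q^\top Xq+q^\top AWA^\top q.$$

Adding these equations contradicts $W\succ0$.

**(II) The case $k=d$.** Now $B$ and $B'$ are invertible. Let $\tilde R=B^{-\top}RB^{-1}$. For the cost $(Q,\epsilon R)$, equation (3) reads

$$P=Q+A^\top\big(\epsilon\tilde R-\epsilon^2\tilde R(P+\epsilon\tilde R)^{-1}\tilde R\big)A.$$

In particular, $Q\preceq P\preceq Q+\epsilon A^\top\tilde RA$. With $Z=B^{-1}AWA^\top B^{-\top}\succ0$, it follows that

$$J_{A,B}(Q,\epsilon R)=Q\bullet W+\epsilon\,R\bullet Z-\epsilon^2\,Q^{-1}\bullet\big(B^{-\top}RZRB^{-1}\big)+O(\epsilon^3).$$

Comparing with the expansion for the primed model gives first $Z'=Z$, and then

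$$B^{-\top}RZRB^{-1}=B'^{-\top}RZRB'^{-1}\qquad\text{for all }R\succ0.$$

The matrix $RZR$ ranges over all positive definite matrices. Hence $U=B'^{-1}B$ satisfies $U^\top NU=N$ for all $N\succ0$. Such a matrix is orthogonal and commutes with all symmetric matrices, so $U=\pm I$.

By (11), $A=aI$ for a scalar $a$. Then $G(1/z)=\frac{z-a}{z^{-1}-a}G(z)$, and this factor is all-pass. We are back in the first case. ∎

***Proof of Theorem 3:*** **(I) Upper bound.** Assumption 2 gives $h(0)\ne0$. Let $\alpha\prod_{i=1}^\ell(z-\lambda_i)$ be a reflection of $h$ whose roots satisfy $0<|\lambda_i|\le1$. For $\mathcal I\subseteq\{i:|\lambda_i|<1\}$, define

$$p^{\mathcal I}(z)=\alpha\prod_{i\notin\mathcal I}(z-\lambda_i)\prod_{i\in\mathcal I}(1-\bar\lambda_iz).$$

Comparing roots in $p(z)p(1/z)=h(z)h(1/z)$ shows that every reflection equals $\pm p^{\mathcal I}$ for some $\mathcal I$. Choose one such index set for each pair $\pm p$.

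Suppose that $p^{\mathcal I}$ and $p^{\mathcal J}$ are real and $\mathcal I\subsetneq\mathcal J$. We pass from the first to the second one root at a time, allowing complex polynomials in between. Each step replaces $(z-\lambda)f(z)$ by $(1-\bar\lambda z)f(z)$, where $|\lambda|<1$ and $\deg f=\ell-1$. We have

$$(1-\bar\lambda z)(1-\lambda\omega)-(z-\lambda)(\omega-\bar\lambda)=(1-|\lambda|^2)(1-z\omega).$$

Multiply by $\sum_{i,j}f_i\bar f_jz^i\omega^j$ and sum over the steps. The left side telescopes, so (7) and (8) give

$$\Delta_{p^{\mathcal J}}-\Delta_{p^{\mathcal I}}=\sum_{\text{steps}}(1-|\lambda|^2)\,T_fWT_f^*,\qquad T_f=\sum_{i<\ell}f_iT_i.\tag{12}$$

Each $T_f$ is nonzero by Lemma 8, so the right side has positive trace. Therefore no two chosen index sets with $\Delta_p=0$ are nested. Sperner's theorem [13] states that such a family of subsets of an $\ell$-element set has at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ members. Theorem 2 and $\ell\le s$ give the upper bound.

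**(II) Uniqueness.** In case 1, $h=1$, and the only reflections are $\pm1$.

In case 2, the index set of $h$ is either empty or all of $\{i:|\lambda_i|<1\}$. It is nested with every other index set, so no other set has $\Delta_p=0$.

For case 3, let $p\ne\pm h$. Then $V_p\ne0$ by (7). The matrix $T$ obtained by stacking the $T_i$ has full row rank, so

$$\mathrm{Tr}(\Delta_p)=W\bullet\big(T^\top(V_p\otimes I_k)T\big)$$

is a nonzero linear function of $W$. There are at most $2^\ell-1$ such pairs $\pm p$.

**(III) Sharpness.** Choose $0<\lambda_1<\dots<\lambda_s<1$, and let $\rho=d-sk<k$. Define

$$A=\mathrm{diag}(\lambda_1I_k,\dots,\lambda_sI_k,I_\rho),$$

and let $B$ consist of $s$ stacked copies of $I_k$ followed by $[I_\rho\ \ 0]$. This pair is controllable by the Hautus test, and $h=\prod_{i=1}^s(z-\lambda_i)$.

The $s\times s$ matrix with entries $\Omega_{ij}=\langle z^{i-j}/|h|^2\rangle$ is real and positive definite. Since $T$ has full row rank, there is $W_0\succ0$ with $T_iW_0T_j^\top=\Omega_{ij}I_k$ for all $i,j$. We first use $W_0$ as the noise covariance.

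In each step of (12), $|(z-\lambda)f|=|h|$ on the circle. The step therefore contributes

$$(1-\lambda^2)\Big\langle\frac{|f|^2}{|h|^2}\Big\rangle I_k=(1-\lambda^2)\big\langle|z-\lambda|^{-2}\big\rangle I_k=I_k.$$

By Lemma 9, the model associated with $p=p^{\mathcal I}$ satisfies

$$J_{A_p,B_p}(Q,R)=J_{A,B}(Q,R)+|\mathcal I|\,\mathrm{Tr}(R).$$

All models with $|\mathcal I|=\lfloor s/2\rfloor$ are thus cost-equivalent to one another. They satisfy Assumption 1, because state feedback preserves controllability. By (5) and (6),

$$\det(zI-A_p)=\det(zI-A)\Big(\frac{p}{p_sh}\Big)^k=\Big(\frac{p}{p_s}\Big)^k(z-1)^\rho.$$

Their spectra are positive and pairwise different. Hence they satisfy Assumption 2 and belong to different sign classes.

Finally, given $W\succ0$, choose $U$ with $UW_0U^\top=W$. The change of coordinates $x\mapsto Ux$, applied to all these models, preserves cost equivalence and gives them noise covariance $W$. ∎

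***Proof of Corollary 4:*** We use the Tarski–Seidenberg theorem and the fact that the dimension of a semi-algebraic set is at most the dimension of a projection plus the largest dimension of a fiber [18].

By (2), the optimal cost is a semi-algebraic function of the stabilizable model and the cost matrices. Let $m$ be the dimension of the space of pairs $(Q,R)$, and let $\tau=dn+1$. Consider the set $\mathcal Z$ of tuples $\big(A',B',(Q_t,R_t)_{t\le\tau}\big)$ in which $(A',B')$ is stabilizable, is not cost-equivalent to $(A,B)$, and matches all $\tau$ values. This set is semi-algebraic.

For each such model, $J_{A',B'}-J_{A,B}$ is a nonzero analytic function on a connected open set. Its zero set has dimension at most $m-1$. Therefore

$$\dim\mathcal Z\le dn+\tau(m-1)<\tau m.$$

The projection of $\mathcal Z$ to the cost coordinates has measure zero. A model that is not stabilizable has infinite cost and matches none of the values. Theorem 2 completes the proof. ∎

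### D. Converse of the Projection Lemma

Only Assumption 1 is used in this subsection.

**Lemma 11.** *Suppose that $E\begin{pmatrix}G\\ I\end{pmatrix}=\psi G$, where $E\in\mathbb R^{d\times n}$ and $\psi\in\mathbb R(z)$. Then $\psi=\alpha+\beta z$ and $E=\alpha[I\ \ 0]+\beta C$ for some real $\alpha,\beta$. If $\psi$ is all-pass, then $E=\pm C$ or $E=\pm[I\ \ 0]$.*

*Proof.* The matrix $G$ does not vanish at any finite point, since $(zI-A)G=B\neq0$. At a finite pole of $\psi$, the product $\psi G$ would have a pole of higher order than $G$. This is impossible for the left side, so $\psi$ is a polynomial.

The left side is proper and $zG\to B$ at infinity, so $\psi=\alpha+\beta z$. The formula for $E$ follows from $zG=AG+B$ and independence of the rows of $\begin{pmatrix}G\\ I\end{pmatrix}$. Finally, $\alpha+\beta z$ is all-pass only if $\alpha\beta=0$ and $\alpha^2+\beta^2=1$. ∎

***Proof of Theorem 5:*** Let $\mathcal L$ be the linear span of $\mathcal S_\nu(A,B)$. For each $C'$, define a linear map on $\mathcal L$ by

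$$\Psi_{C'}(\Sigma)=C'\Sigma C'^\top-C\Sigma C^\top.$$

We measure such maps by the norm $\|\Psi\|=\max_{\Sigma\in\mathcal S_\nu(A,B)}\|\Psi(\Sigma)\|_F$. For $\Sigma\in\mathcal S_\nu(A,B)$ and $\Sigma'\in\mathcal S_\nu(A',B')$, the constraints give

$$\Psi_{C'}(\Sigma)=C'(\Sigma-\Sigma')C'^\top-(\Sigma-\Sigma')_{xx}.$$

The left side of the theorem is therefore at least $\|\Psi_{C'}\|/(1+\vartheta^2)$.

We show that the polynomial map $C'\mapsto\Psi_{C'}$ vanishes only at $\pm C$ and has an injective derivative there. The required inequality then holds near $\pm C$ by Taylor's theorem, and on the rest of the ball by compactness.

For $|z|=1$ and $r\in\mathbb C^k$, let $\zeta=\begin{pmatrix}G(z)r\\ r\end{pmatrix}$. Since $C\zeta=zG(z)r$, the matrix $\Sigma_0+t\,\mathrm{Re}(\zeta\zeta^*)$ belongs to $\mathcal S_\nu(A,B)$ for small $t>0$. Hence

$$\mathrm{Re}(\zeta\zeta^*)\in\mathcal L.\tag{13}$$

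**(I) The zeros.** Suppose that $\Psi_{C'}=0$, and let $H=A'G+B'$. By (13),

$$|q^\top Hr|=|q^\top Gr|\qquad(q\in\mathbb R^d,\ r\in\mathbb C^k,\ |z|=1).\tag{14}$$

Lemma 7 applies. If $H$ is an all-pass multiple of $G$, Lemma 11 gives $C'=\pm C$ or $C'=\pm[I\ \ 0]$. The latter is impossible, since it gives $\Psi_{C'}(\Sigma_0)=W$. It remains to treat $H(z)=\varphi(z)G(1/z)$.

First let $k\ge2$. By (14), the rows $g=q^\top G(z)$ and $\tilde g=q^\top G(1/z)$ have the same kernel in $\mathbb C^k$. Thus $g_i\tilde g_j=g_j\tilde g_i$ in $\mathbb R(z)[q]$. The linear forms $g_1,\dots,g_k$ are pairwise non-proportional, because $G$ has rank $k$. Unique factorization gives $G(1/z)=\chi(z)G(z)$ for a scalar $\chi$, which is necessarily all-pass. This is the case already treated.

Now let $k=1$. Apply a common change of state coordinates to both models, and to $\Sigma_0$ and $W$, so that $(A,B)$ is in controller canonical form. Then

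$$G(z)=\frac{(1,z,\dots,z^{d-1})^\top}{\det(zI-A)}.$$

Let $\Pi$ be the permutation matrix that reverses the coordinates. Then $\Pi H$ is an all-pass multiple of $G$, so Lemma 11 gives $\Pi C'=\pm[I\ \ 0]$ or $\Pi C'=\pm C$.

Put $Y=C\Sigma_0C^\top=C'\Sigma_0C'^\top$. The first alternative gives $\Pi(Y+W)\Pi=Y$, which is impossible by taking traces. The second gives $\Pi Y\Pi=Y$, and hence $Y_{11}=Y_{dd}$. However, the canonical form and (1) give

$$Y_{ii}=Y_{i+1,i+1}+W_{i+1,i+1}>Y_{i+1,i+1}\qquad(1\le i<d).$$

Therefore $d=1$, $\Pi=1$ and $C'=\pm C$.

**(II) The derivative.** The map is even, so it suffices to work at $C$. Suppose that $E\Sigma C^\top+C\Sigma E^\top=0$ on $\mathcal L$. Write $E=[E_1\ E_2]$ and $H=E_1G+E_2$. By (13), for all real $q,r$,

$$z^{-1}\big(q^\top H(z)r\big)\big(q^\top G(1/z)r\big)+z\big(q^\top H(1/z)r\big)\big(q^\top G(z)r\big)=0.\tag{15}$$

Assume first that $G(1/z)$ is not a scalar multiple of $G(z)$. The irreducibility used in Lemma 7 then gives $H=\psi G$. By Lemma 11, $\psi=\alpha+\beta z$, and (15) becomes $\alpha(z+z^{-1})+2\beta=0$. Hence $\alpha=\beta=0$ and $E=0$.

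Assume next that $G(1/z)=\chi(z)G(z)$. If $q^\top B=0$, then $q^\top AG(z)=zq^\top G(z)$. Replacing $z$ by $1/z$ and cancelling $\chi$ gives $(z-z^{-1})q^\top G=0$, so $q=0$. Thus $B$ is invertible, and $zI-A=\chi(z)(z^{-1}I-A)$. This forces $A=aI$ for a scalar $a$.

Substituting $G=B/(z-a)$ in (15) now yields

$$(z+z^{-1})(E_1B-aE_2)+2E_2=0.$$

Therefore $E_2=0$ and $E_1=0$, so the derivative is injective. ∎
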